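# Root-n and efficient post-nonlinear independent component analysis for three or more smooth sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In post-nonlinear independent component analysis, each sensor applies an unknown increasing distortion to an unknown linear mixture of independent sources with unknown densities. We consider square, densely mixed systems with at least three sources. The source densities are positive and smooth, their score functions are asymptotically affine, and at most one is Gaussian. The distortions are only assumed continuous and strictly increasing. We prove that the nonlinear unmixing map can be estimated at rate $n^{-1/2}$, uniformly on compact sets. For the unmixing matrix and the values of this map we construct rank-based estimates, which are asymptotically normal after studentization if the sources have finite variances. They attain the semiparametric information bound if the sources have exponential moments and the mixing matrix avoids a null set.

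*AMS subject classifications.* Primary 62G05; secondary 62G20, 62H25.

*Key words and phrases.* Independent component analysis, post-nonlinear mixtures, semiparametric efficiency, ranks, minimum distance estimate.

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from observed mixtures. Its efficiency theory assumes linear mixing, although sensors saturate and recorded features are often on an arbitrary scale. Under general nonlinear mixing the sources are not identifiable [11]. The standard intermediate model is the *post-nonlinear* (PNL) mixture of Taleb and Jutten [22],

$$X_i=f_i(Y_i),\quad i=1,\dots,m,\qquad Y=AS.\tag{1.1}$$

Here $S$ has independent components with unknown densities $r_1,\dots,r_m$, the $m\times m$ matrix $A$ is unknown and nonsingular, and each $f_i$ is an unknown continuous, strictly increasing function. Put $W=A^{-1}$ and $g_i=f_i^{-1}$. Given i.i.d. observations $X^1,\dots,X^n$, we wish to estimate $W$ and the *unmixing map* $x\mapsto Wg(x)$, which returns the sources.

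For linear sensors, Chen and Bickel [5] distinguished two goals: $\sqrt n$-consistency and attainment of the information bound. They reached both by estimating the efficient score of Amari and Cardoso [3]. Other efficient procedures for linear ICA are given in [13, 21].

For model (1.1), identifiability has been studied under various conditions [1, 22, 23], and algorithms based on mutual information are available [2, 22]. Less is known about accuracy. Lyu and Fu [18] treat systems with more sensors than sources and bound the mean squared curvature of the residual distortions, with a sampling term of order $n^{-1/4}$. Jalili et al. [14] prove asymptotic normality when the distortions belong to a Box–Cox family. Keropyan, Strieder and Drton [16] prove consistency of rank methods in PNL causal models. In neighboring problems, Horowitz [10] obtained the $\sqrt n$ rate in regression with one unknown transformation and an unknown error law, and efficient estimates exist for finite-dimensional copula families [6, 17, 20]. We know of no result that reaches either goal in (1.1) when both the distortions and the densities are nonparametric.

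This paper reaches both goals for $m\ge3$. We assume that $W$ has no zero entry and that each sensor receives at least three sources. The source densities are smooth and positive, with asymptotically affine scores, and at most one is Gaussian. A generic condition on $W$ is used to label the sources. The results are as follows.

1. On compact classes of source densities and matrices, the unmixing map is Lipschitz at the true law for the Kolmogorov distance. It can therefore be estimated at rate $n^{-1/2}$, uniformly on compact sets, with no smoothness of the $f_i$.
2. If the sources have finite variances, the information bound is finite, and a rank-based estimate is asymptotically normal after studentization.
3. If the sources have exponential moments, and no two of them tie for the slowest exponential tail at a sensor, the same estimate is efficient.

We do not estimate the efficient score, for which we have no closed form. Instead we use the fact that every score is a sum of functions of one sensor and one source. When $m\ge3$ these terms can be isolated by directional derivatives, as in the classical proof of the Darmois–Skitovich theorem [15]. This yields influence functions with compact support. An analysis of the tails then shows that they approximate the efficient influence function. Our estimate minimizes a worst-case risk among sample averages, following Donoho and Liu [8]. Localizing such an estimate by a Kolmogorov confidence set is a device used by Ignatiadis and Wager [12] in empirical Bayes problems.

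Section 2 formulates the model and defines the estimates. Section 3 states the theorems, and Section 4 discusses their scope. The proofs occupy Sections 5 and 6, with supporting lemmas in the Appendix.

*Notation.* $W_j$ is the $j$th row of $W$. We use coordinates $y$ and $s=Wy$ on $\mathbb R^m$, with $\partial_i=\partial/\partial y_i$. Vectors of univariate functions act coordinatewise. The densities of $Y$ and $Y_i$ are $p$ and $p_i$. The inner product and norm of $L^2(p)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We put $\phi_j=-r_j'/r_j$ and $\Phi=(\phi_1,\dots,\phi_m)$. The law of $X$ is $P$, and $P_n$ is the empirical law of the first $n$ observations. The Kolmogorov distance is $d(P,Q)=\sup_x|P(X\le x)-Q(X\le x)|$. Outside the range of $f_i$ we set $g_i=\pm\infty$, and compactly supported functions vanish at infinite arguments. The positive constants $c,C$ may change from line to line.

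## 2. Semiparametric formulation

### 2.1. The model and its normalization

Put $K=5m^2$. For an integer $M\ge2$, let $\mathcal R_M$ consist of the positive densities $r$ whose score $\phi=-r'/r$ satisfies the following conditions.

- **R1:** $\phi\in C^K$, and $\phi,\phi',\dots,\phi^{(K)}$ are Lipschitz with constant $M$.
- **R2:** $\int(1+|s|)^{1/M}r(s)\,ds\le M$.
- **R3:** For some constants $a^\pm,c^\pm$, we have $|\phi(s)-a^\pm s-c^\pm|\le M(1+|s|)^{-1/M}$ when $\pm s\ge0$.

The law of $X$ does not determine the origin and unit of $Y_i$, or the scale and order of the sources. Choose two reference readings in the range of each sensor, label them $0$ and $1$, and require

$$g_i(0)=0,\qquad g_i(1)=1,\qquad W_{j1}=1,\qquad W_{12}<\dots<W_{m2}.\tag{2.1}$$

For a matrix without zero entries, the only restriction in (2.1) is that the ratios $W_{j2}/W_{j1}$ be distinct. They serve to label the sources.

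Let $\mathcal P_M$ be the set of triples $(W,r,f)$ satisfying (2.1) with $r_j\in\mathcal R_M$ and

$$M^{-1}\le|W_{ji}|\le M,\qquad|\det W|\ge M^{-1},\qquad W_{j+1,2}-W_{j2}\ge M^{-1}.$$

These sets increase with $M$, and our model is $\mathcal P=\bigcup_M\mathcal P_M$. No value of $M$ is assumed known. We denote a triple and its law by the same letter. The true triple is $P$, and $Q$ denotes another triple $(\tilde W,\tilde r,\tilde f)$.

Fix a point $\bar x$ in the range of $f$ with all $\bar x_i\notin\{0,1\}$, and put $\bar y=g(\bar x)$. We consider real parameters

$$\theta(P)=\Psi(W,g(\bar x)),$$

where $\Psi$ is smooth and its gradient in the free coordinates is nonzero at $P$. Examples are $W_{ji}$ for $i\ge2$, the value $g_i(\bar x_i)$, and the recovered source $W_jg(\bar x)$. If $\bar x$ is outside the range of $\tilde f$, put $\theta(Q)=0$.

### 2.2. Scores and the information bound

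A *direction* is a triple $\eta=(k,b,\Delta)$, where $k$ and $b$ are vectors of $m$ univariate functions and $\Delta$ is an $m\times m$ matrix. Call it *admissible* if

- $k_i\in C_c^\infty(\mathbb R)$ and $k_i(0)=k_i(1)=0$;
- $b_j$ is a $C_c^\infty$ function minus its mean under $r_j$;
- the first column of $\Delta$ is zero.

An admissible direction defines a path $P_t$ with inverse distortions $(\mathrm{id}+tk_i)\circ g_i$, densities proportional to $r_je^{tb_j}$, and matrix $W+t\Delta$. If $P\in\mathcal P_M$, then $P_t\in\mathcal P_{M+1}$ for small $t$. The score at $t=0$, as a function of $y=g(x)$, is

$$D\eta=\sum_ik_i'(y_i)-\sum_j\phi_j(s_j)\xi_j+\operatorname{tr}(\Delta A)+\sum_jb_j(s_j),\qquad \xi=Wk(y)+\Delta y.\tag{2.2}$$

We use (2.2) to define $D$ on other directions as well.

Suppose the sources have finite variances. The score at $t$, written in terms of the sources, is continuous in $t$ and bounded by $C(1+|\Phi(S)|)(1+|S|)$. This bound is square integrable, since by R3 each tail of $r_j$ either has Gaussian decay or has a bounded score. The Fisher information is therefore continuous, and the path is differentiable in quadratic mean ([24], Lemma 7.6).

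A general direction need not preserve (2.1). Its normalized version is defined by $\gamma_i=k_i(1)-k_i(0)$, $\Delta'=\Delta+W\operatorname{diag}(\gamma)$ and

$$k_i^\circ(t)=k_i(t)-k_i(0)-\gamma_it,\qquad\Delta^\circ=\Delta'-\operatorname{diag}(\Delta'_{11},\dots,\Delta'_{m1})W.$$

Put $\dot\theta(\eta)=\nabla\Psi\cdot(\Delta^\circ,k^\circ(\bar y))$. For admissible $\eta$ this is the derivative of $\theta(P_t)$ at zero.

Let $T$ be the closure in $L^2(p)$ of the admissible scores. The information bound is

$$\sigma^2=\sup\{\dot\theta(\eta)^2/\|D\eta\|^2:\ \eta\text{ admissible},\ \dot\theta(\eta)\ne0\}>0.$$

If it is finite, there is a unique $G^*\in T$ with $\langle G^*,D\eta\rangle=\dot\theta(\eta)$ for all admissible $\eta$, and $\|G^*\|^2=\sigma^2$. No regular estimate has asymptotic variance below $\sigma^2$, and no estimate has local asymptotic minimax quadratic risk below $\sigma^2$; see [4] and [24], Theorems 25.20 and 25.21. An estimate is *efficient* if

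$$\hat\theta=\theta(P)+\frac1n\sum_{a=1}^nG^*(g(X^a))+o_P(n^{-1/2}).\tag{2.3}$$

In general a finite information bound need not be attainable [19], so both finiteness and attainability require proof.

### 2.3. The estimates

Let $n_1=\lfloor n/\log n\rfloor$ and $\varepsilon_n=n_1^{-1/2}\log n$. Table 1 defines a minimum distance estimate [25] of the whole unmixing map and a refined estimate of $\theta$.

**Table 1.** *Construction of the estimates*

| Step | Operation |
|---|---|
| 1 | Let $\hat M$ be the least $M$ for which some $Q\in\mathcal P_M$ satisfies $d(Q,P_{n_1})\le\varepsilon_n$. |
| 2 | Minimize $d(Q,P_n)$ over $\mathcal P_{\hat M}$ to within $1/n$. Denote the resulting matrix and inverse distortions by $\hat W$ and $\hat g$. |
| 3 | Set $\mathcal C_n=\{Q\in\mathcal P_{\hat M+1}:d(Q,P_{n_1})\le\varepsilon_n\}$. |
| 4 | Cut the $i$th axis into right-closed intervals at $0,1,\bar x_i,X_i^1,\dots,X_i^{n_1}$. Let $\mathcal G_n$ consist of the functions that are constant on the resulting cells and bounded in absolute value by $n^{1/8}$. |
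| 5 | Let $\hat\Gamma$ minimize $R_n(\Gamma)=\sup_{Q\in\mathcal C_n}\{\operatorname{Var}_Q\Gamma+n\log n\,(Q\Gamma-\theta(Q))^2\}$ over $\mathcal G_n$. |
| 6 | Let $\hat\theta$ and $\hat\sigma^2$ be the sample mean and variance of $\hat\Gamma(X^a)$, $n_1<a\le n$. |

If Step 1 has no solution, the estimates are set to zero. The minimum in Step 5 exists because $R_n$ is lower semicontinuous and $\mathcal G_n$ is compact. The model, $d$ and $\theta$ are invariant under increasing homeomorphisms of the axes that fix $0,1,\bar x_i$. Hence $\hat\theta$ and $\hat\sigma$ can be chosen to depend only on the coordinatewise ranks of the data and these reference points. We make this choice, which also ensures measurability. Statements about Step 2 may be read in outer probability.

## 3. Asymptotic properties

We use the following conditions.

- **C1:** $m\ge3$, $P\in\mathcal P$, and every row of $A$ has at least three nonzero entries.
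- **C2:** Each $r_j$ is infinitely differentiable, and at most one is Gaussian.
- **C3:** $ES_j^2<\infty$ for all $j$.
- **C4:** $Ee^{c|S_j|}<\infty$ for some $c>0$ and all $j$.
- **C5:** For each $i$ and each sign, the numbers
$$\lambda_{ij}^\pm=\sup\{\lambda\ge0:E\exp(\pm\lambda A_{ij}S_j)<\infty\},\qquad j=1,\dots,m,$$
are all infinite, or their minimum is attained at only one $j$.

Conditions C1 and C2 make the linearized problem solvable on compact sets. C3 makes the scores for $W$ square integrable. C4 and C5 are used only to identify the asymptotic variance. For given sources satisfying C4, condition C5 fails only on a Lebesgue-null set of mixing matrices.

**Theorem 3.1.** *Assume C1 and C2. For every $M$ and every compact subset $B$ of the range of $f$, there are $C,\varepsilon_0>0$ such that every $Q\in\mathcal P_M$ with $d(P,Q)\le\varepsilon_0$ satisfies*

$$|\tilde W-W|+\sup_{x\in B}|\tilde g(x)-g(x)|\le C\,d(P,Q).\tag{3.1}$$

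*The estimates of Step 2 satisfy*

$$|\hat W-W|+\sup_{x\in B}|\hat W\hat g(x)-Wg(x)|=O_P(n^{-1/2}).$$

**Theorem 3.2.** *Assume C1–C3. Then $0<\sigma^2<\infty$. There is a finite constant $V$ such that $\sigma^2-o_P(1)\le\hat\sigma^2\le V+o_P(1)$, and*

$$\sqrt n\,(\hat\theta-\theta(P))/\hat\sigma\to_dN(0,1).$$

**Theorem 3.3.** *Assume C1–C5. Then $\hat\theta$ satisfies (2.3), and $\hat\sigma^2\to\sigma^2$ in probability. The estimate is regular along every path through $P$ that lies in some $\mathcal P_M$ and is differentiable in quadratic mean.*

The expansions (2.3) can be stacked. Under C1–C5, therefore, $W$ and any finite set of values of the unmixing map are estimated jointly efficiently.

## 4. Examples and limitations

R1–R3 hold for some $M$ whenever $\phi',\phi'',\dots$ are bounded, some moment of positive order is finite, and $\phi(s)=a^\pm s+c^\pm+O(|s|^{-\gamma})$ as $s\to\pm\infty$ for some $\gamma>0$. Logistic, hyperbolic secant and normal inverse Gaussian densities satisfy these conditions and C4. So do finite Gaussian mixtures and the convolution of an exponential with a normal density. Theorem 3.3 permits any combination of such sources, subject to C1, C2 and C5. Student densities are covered by Theorem 3.1, and by Theorem 3.2 when they have more than two degrees of freedom. We do not prove efficiency for them.

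Our argument cannot be extended unchanged to two sources. Let $s_1=y_1-y_2$ and $s_2=y_1+y_2$, and let both sources have the logistic density $\frac12\operatorname{sech}^2s$, so that $\phi(s)=2\tanh s$. For $k_1(t)=k_2(t)=\sinh4t$, the addition formulas give

$$k_1'+k_2'-\phi(s_1)(k_1-k_2)-\phi(s_2)(k_1+k_2)=4\cosh2s_1+4\cosh2s_2.$$

Thus $D(k,b,0)=0$ for $b_j(s)=-4\cosh2s$. To first order, a nonlinear change of the sensors is cancelled on every bounded region by a change of the sources. This rules out the compactly supported influence functions used below for general values of $g_i$. It does not show that $\sqrt n$ estimation is impossible when $m=2$.

Step 5 is a finite-dimensional convex problem, but evaluating its objective requires optimization over a nonconvex set. We make no claim about computing time or finite-sample performance.

## 5. Proofs of Theorems 3.1–3.3

We reduce the theorems to four properties, which are verified in Section 6. Conditions C1 and C2 are in force from now on.

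Call a direction *smooth* if all $k_i,b_j$ belong to $C^\infty(\mathbb R)$, with no restriction on growth. Let $\ker D$ be the set of smooth directions with $D\eta=0$. A *test functional* has the form

$$\Lambda(\eta)=\sum_i\int k_i\chi_i+\sum_j\int b_j\beta_j+\operatorname{tr}(\Xi\Delta),\qquad\chi_i,\beta_j\in C_c^\infty(\mathbb R),$$

with $\Xi$ a matrix. It is also defined when $k_i,b_j$ are distributions. By (2.2),

$$pD\eta=\sum_i\partial_i(pk_i)+pD(0,b,\Delta).\tag{5.1}$$

Hence, for $G\in C_c^\infty(\mathbb R^m)$, the map $D^*G:\eta\mapsto\langle G,D\eta\rangle$ is a test functional.

Point values of $k_i$ require functions with a jump. Fix $i$ and a compact interval $I$ containing $0,1,\bar y_i$. Choose a nonnegative $\omega\in C_c^\infty(\mathbb R^m)$ that, for $y_i$ in a neighborhood of $I$, does not depend on $y_i$ and is not identically zero. For $t\in I$, let $\omega_t$ be the multiple of $\omega$ with $\int_{y_i=t}\omega_tp=1$, and put $J_{it}=\omega_t1\{y_i\le t\}$. Integration by parts in (5.1) gives

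$$\langle J_{it},D\eta\rangle=k_i(t)+\Lambda_{it}(\eta),\qquad\Lambda_{it}(\eta)=\int_{y_i\le t}\{\omega_tD(0,b,\Delta)-\nabla\omega_t\cdot k\}\,p\,dy.\tag{5.2}$$

Each $\Lambda_{it}$ is a test functional. The weight of $k_i$ is smooth because $\partial_i\omega=0$ near $I$. The other weights are marginals along linear forms not proportional to $y_i$, so they can be differentiated with $y_i$ held fixed. For the same reasons, as $t$ ranges over $I$, the weights have a common compact support and uniformly bounded derivatives of each order.

For $Q\in\mathcal P_M$ put $\varepsilon=d(P,Q)$ and $\eta_Q=(\kappa,b,\Delta)$, where

$$\kappa_i(t)=t-g_i(\tilde f_i(t)),\qquad b_j=\log(\tilde r_j/r_j),\qquad\Delta=\tilde W-W.$$

Order symbols involving $\varepsilon$ are uniform over $\mathcal P_M$ as $\varepsilon\to0$, for fixed $M$. The four properties are these.

**[L1]** Every $\eta\in\ker D$ has $k^\circ=0$ and $\Delta^\circ=0$. Every test functional vanishing on $\ker D$ equals $D^*G$ for some $G\in C_c^\infty(\mathbb R^m)$.

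**[L2]** If $P\notin\mathcal P_M$, then $d(P,\mathcal P_M)>0$. Further, $\Delta$, $\kappa_i$, $b_j'$ and $\sum_jb_j(s_j)$ are $O(\varepsilon^{3/4})$ on compact sets.

**[L3]** For $G\in C_c^\infty(\mathbb R^m)$, and uniformly in $t\in I$,

$$(Q-P)(G\circ g)=D^*G(\eta_Q)+O(\varepsilon^{3/2}),$$
$$(Q-P)(J_{it}\circ g)=\tilde g_i(f_i(t))-t+\Lambda_{it}(\eta_Q)+O(\varepsilon^{3/2}).$$

**[L4]** Under C4 and C5, the space $\mathcal V=\{G\in C_c^\infty(\mathbb R^m):D^*G=0\}$ is dense among the mean-zero elements of $T^\perp$.

Write

$$\dot\theta(\eta)=\sum_i\sum_{t\in\{0,1,\bar y_i\}}c_{it}k_i(t)+\dot\theta(0,0,\Delta).$$

A *local gradient* is a function $G=G_0+\sum c_{it}J_{it}$, with $G_0\in C_c^\infty(\mathbb R^m)$, such that $\langle G,D\eta\rangle=\dot\theta(\eta)$ for all smooth $\eta$. Local gradients exist. Indeed, $\dot\theta-\sum c_{it}\langle J_{it},D\,\cdot\rangle$ is a test functional by (5.2), and by [L1] it vanishes on $\ker D$ and equals some $D^*G_0$. Taking $b$ constant shows that $EG(Y)=0$.

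For a local gradient, $D^*G_0+\sum c_{it}\Lambda_{it}$ is the test functional $\eta\mapsto\dot\theta(0,0,\Delta)$. Also $\tilde g_i(f_i(t))=t$ for $t=0,1$. Thus [L3] gives

$$Q(G\circ g)=\nabla\Psi\cdot(\Delta,\tilde g(\bar x)-g(\bar x))+O(\varepsilon^{3/2}).$$

Both increments on the right are $O(\varepsilon^{3/4})$ by [L2]. Taylor's formula yields

$$Q(G\circ g)=\theta(Q)-\theta(P)+O(\varepsilon^{3/2}).\tag{5.3}$$

By [L2] and bounded convergence, $\operatorname{Var}_Q(G\circ g)\to\|G\|^2$ as $\varepsilon\to0$.

Finally, let $M_0$ be the least $M$ with $P\in\mathcal P_M$. Orthants form a VC class, so $d(P_n,P)=O_P(n^{-1/2})$. By [L2], with probability tending to one,

$$d(P_{n_1},P)\le\varepsilon_n/2\quad\text{and}\quad\hat M=M_0.\tag{5.4}$$

**Proof of Theorem 3.1.** Every $G\in C_c^\infty(\mathbb R^m)$ can be written as

$$G(y)=(-1)^m\int1\{y\le z\}\,\partial_1\cdots\partial_mG(z)\,dz.$$

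Hence $G\circ g$ and $J_{it}\circ g$ are signed mixtures of orthant indicators, with total masses bounded uniformly in $t\in I$. The left sides in [L3] are therefore $O(\varepsilon)$. Applying (5.3) with $\theta=W_{ji}$ gives $\Delta=O(\varepsilon)$.

By [L1] and [L3], $\Lambda(\eta_Q)=O(\varepsilon)$ for each test functional $\Lambda$ vanishing on $\ker D$. Those with weights supported in a fixed compact interval form a Fréchet space. Along any sequence of $Q$ with $0<\varepsilon\to0$, the continuous linear forms $\Lambda\mapsto\Lambda(\eta_Q)/\varepsilon$ are pointwise bounded. By the Banach–Steinhaus theorem they are uniformly bounded on bounded sets.

The family $\Lambda_{it}-(1-t)\Lambda_{i0}-t\Lambda_{i1}$, $t\in I$, is such a bounded set. Its members vanish on $\ker D$, because there $\Lambda_{it}(\eta)=-k_i(t)$ and $k_i$ is affine. Taking the same combination in [L3] gives

$$\sup_{t\in I}|\tilde g_i(f_i(t))-t|=O(\varepsilon).$$

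The case $\varepsilon=0$ is covered by [L2]. As $I$ is arbitrarily large, (3.1) follows. On (5.4), the triple chosen in Step 2 lies within $2d(P_n,P)+1/n$ of $P$, which proves the second assertion. □

**Proof of Theorem 3.2.** The projection of any local gradient on $T$ is $G^*$. Hence

$$\sigma^2\le V:=\inf\{\|G\|^2:G\text{ a local gradient}\}<\infty.$$

We work on (5.4), where $P\in\mathcal C_n$ and $d(P,Q)\le2\varepsilon_n$ for all $Q\in\mathcal C_n$.

Fix a local gradient $G$ and put $\Gamma=\theta(P)+G\circ g$. On each cell, let $\Gamma_n$ equal the value of $\Gamma$ at one point of that cell. Then $\Gamma_n\in\mathcal G_n$ for large $n$. The function $G$ has compact support and is Lipschitz between its jumps, which correspond to cell boundaries. On a compact interval, the largest gap among $Y_i^1,\dots,Y_i^{n_1}$ is $O_P(\log n/n_1)$. Therefore $\sup|\Gamma_n-\Gamma|=O_P(\log n/n_1)$. By (5.3),

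$$R_n(\Gamma_n)\le\|G\|^2+o_P(1)+n\log n\cdot O_P\big(\varepsilon_n^3+(\log n/n_1)^2\big)=\|G\|^2+o_P(1).$$

Thus $R_n(\hat\Gamma)\le V+o_P(1)$. With $Z_n=\hat\Gamma\circ f-P\hat\Gamma$, this gives

$$\|Z_n\|^2\le V+o_P(1),\qquad\sup_{Q\in\mathcal C_n}|Q\hat\Gamma-\theta(Q)|=o_P(n^{-1/2}).\tag{5.5}$$

Let $\eta$ be admissible, put $t=n^{-1/2}$, and let $q_t$ be the density of $g(X)$ under $P_t$. Since $d(P_t,P)=O(t)$, we have $P_t\in\mathcal C_n$ for large $n$. Consequently

$$t^{-1}\int Z_n(q_t-p)=\dot\theta(\eta)+o_P(1),\qquad\int Z_n^2q_t=O_P(1).$$

In $L^2(dy)$ we have $\sqrt{q_t}-\sqrt p=\frac t2(D\eta)\sqrt p+o(t)$. Therefore

$$t^{-1}\int Z_n(q_t-p)=\tfrac12\int Z_n(D\eta)\sqrt p\,(\sqrt{q_t}+\sqrt p)+o_P(1)=\langle Z_n,D\eta\rangle+o_P(1),$$

where the last step uses $|Z_n|\le2n^{1/8}$. Since $\|Z_n\|=O_P(1)$, it follows that $\langle Z_n,u\rangle\to\langle G^*,u\rangle$ in probability for every $u\in T$. Taking $u=G^*$ gives

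$$\|Z_n-G^*\|^2=\|Z_n\|^2-\sigma^2+o_P(1).\tag{5.6}$$

In particular $\|Z_n\|^2\ge\sigma^2-o_P(1)$. Condition on the first $n_1$ observations. The bound $|Z_n|\le2n^{1/8}$ gives Lindeberg's condition and, by Chebyshev's inequality, $\hat\sigma^2=\|Z_n\|^2+o_P(1)$. The bias is negligible by (5.5), and $n_1/n\to0$. The theorem follows. □

**Proof of Theorem 3.3.** If $G$ is a local gradient, then $G-G^*$ has mean zero and belongs to $T^\perp$. Adding an element of $\mathcal V$ to $G$ gives another local gradient. By [L4], $G^*$ is a limit of local gradients, so $V=\sigma^2$. Now (5.5) and (5.6) give $\|Z_n-G^*\|\to0$ in probability. Chebyshev's inequality, the bias bound and $n_1/n\to0$ yield (2.3).

Consider any path in some $\mathcal P_M$ that is differentiable in quadratic mean at $P$, with score $u$. By (5.3), $\theta$ has derivative $\langle G,u\rangle$ along it, for every local gradient $G$. This derivative therefore equals $\langle G^*,u\rangle$. Regularity follows from Le Cam's third lemma. □

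## 6. Propositions 6.1–6.4

The lemmas cited in this section are proved in the Appendix. Put $N=m^2$.

**Proposition 6.1.** *Property [L1] holds.*

**Proof.** The first assertion is Lemma A.4. Suppose a test functional $\Lambda$ is not in the range of $D^*$. There is then a linear form $\ell$ on the vector space of test functionals that vanishes on this range and has $\ell(\Lambda)=1$. By Lemma A.6 with $u=0$, it is evaluation at some $\eta\in\ker D$. Hence $\Lambda$ does not vanish on $\ker D$. □

**Proposition 6.2.** *Property [L2] holds.*

**Proof.** *Removing the distortions.* Let $\tilde Y$ be the linear mixture under $Q$, with density $\tilde p$. Let $H_i,\tilde H_i$ be the distribution functions of $Y_i,\tilde Y_i$, and put

$$h_i=\tilde H_i^{-1}\circ H_i,\qquad k_i=h_i-\mathrm{id}.$$

By Lemma A.1, on compact sets $h_i$ and $h_i^{-1}$ are bounded in $C^{K+2}$, uniformly over $\mathcal P_M$. The marginal distribution functions $H_i\circ g_i$ and $\tilde H_i\circ\tilde g_i$ differ by at most $\varepsilon$. Evaluating them at $\tilde f_i(t)$ and using (2.1) gives

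$$g_i\circ\tilde f_i=h_i^{-1}+O(\varepsilon)\ \text{ on compact sets},\qquad|k_i(0)|+|k_i(1)|=O(\varepsilon).\tag{6.1}$$

Copulas are 1-Lipschitz in each argument, so those of $P$ and $Q$ differ by at most $(m+1)\varepsilon$. The vectors $Y$ and $h^{-1}(\tilde Y)$ have these copulas and identical marginals. Their distribution functions therefore also differ by at most $(m+1)\varepsilon$.

*Consistency.* Take a sequence in $\mathcal P_M$ with $\varepsilon\to0$. By Lemma A.1, along a subsequence $(\tilde W,\tilde r)$ converges to a pair satisfying the constraints of $\mathcal P_M$. For the limiting pair, $h(Y)$ has the law of $\tilde Y$. By Lemma A.2 each limiting $h_i$ is affine, and by (6.1) it is the identity.

We now use linear identifiability [7, 9]: if $S$ has independent nondegenerate components, at most one of them Gaussian, then an invertible matrix preserving their independence is a scaled permutation. Together with (2.1), this shows that the limiting pair is $(W,r)$. The first assertion of [L2] follows. It also follows that $\Delta$, $k_i$ and $b_j'$ tend to zero, uniformly on compact sets, as $\varepsilon\to0$.

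*Rate.* Let $\Omega$ be a sufficiently large rectangle from Lemma A.5. The density of $h^{-1}(\tilde Y)$ is $q=(\tilde p\circ h)\prod_ih_i'$. Near $\Omega$, both $p$ and $q$ are bounded below and bounded in $C^K$.

Convolve $q-p$ with a smooth, compactly supported kernel of bandwidth $a$ whose moments of orders $1,\dots,K$ vanish. Integrating by parts once in each variable bounds the $C^N(\Omega)$ norm of the convolution by $C\varepsilon a^{-m-N}$. The smoothing error in that norm is at most $Ca^{K-N}$. Take $a=\varepsilon^{1/(K+m)}$. Since $(K-N)/(K+m)\ge3/4$,

$$\|\log(q/p)\|_{C^N(\Omega)}\le C\varepsilon^{3/4}.\tag{6.2}$$

Put $\eta=(k,b,\Delta)$ and

$$\delta=|\Delta|+\sum_i\sup_\Omega|k_i(y_i)|+\sum_j\sup_\Omega|b_j'(s_j)|.$$

We know that $\delta\to0$. Interpolation with the uniform $C^K$ bounds shows that $k_i$ and $b_j'$ are $O(\delta^{3/4})$ in $C^{N+1}$ on the projections of $\Omega$, because $(N+1)/K<1/4$. With $\zeta=Wk+\Delta y+\Delta k$,

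$$\log\frac qp=\log\det(I+\Delta A)+\sum_i\log(1+k_i')+\sum_j\{\log\tilde r_j(s_j+\zeta_j)-\log r_j(s_j)\}.$$

The $j$th term of the last sum equals

$$b_j(s_j)-\{\phi_j(s_j)-b_j'(s_j)\}\zeta_j-\zeta_j^2\int_0^1(1-t)\tilde\phi_j'(s_j+t\zeta_j)\,dt.$$

Thus every term of $\log(q/p)-D\eta$ is a product of two of $\Delta,k,k',b'$ and a function bounded in $C^N(\Omega)$. Its norm is $O(\delta^{3/2})$. Lemma A.5, (6.1) and (6.2) give $\delta\le C(\varepsilon^{3/4}+\delta^{3/2})$, so $\delta=O(\varepsilon^{3/4})$.

The same inequalities show that $D\eta$ and $k_i'$ are $O(\varepsilon^{3/4})$ on $\Omega$. By (2.2), so is $\sum_jb_j(s_j)$. Since $\Omega$ is arbitrarily large, (6.1) gives the bound for $\kappa_i$. □

**Proposition 6.3.** *Property [L3] holds.*

**Proof.** Under $Q$ we have $g(X)=\tilde Y-\kappa(\tilde Y)$. Each map $t\mapsto t-\kappa_i(t)$ is nondecreasing and, by [L2], close to the identity on a large interval. Hence $G(y-\kappa(y))$ vanishes outside a fixed compact set. On that set, [L2] and Taylor's formula give

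$$\tilde p/p=1+D(0,b,\Delta)+O(\varepsilon^{3/2}),\qquad D(0,b,\Delta)=O(\varepsilon^{3/4}).$$

Consequently

$$G(y-\kappa(y))\tilde p=Gp+\{G\,D(0,b,\Delta)-\nabla G\cdot\kappa\}p+O(\varepsilon^{3/2}).\tag{6.3}$$

Integration proves the first expansion. No derivative of $\kappa$ has been used.

For the second, put $\tilde t=\tilde g_i(f_i(t))$. Then $y_i-\kappa_i(y_i)\le t$ exactly when $y_i\le\tilde t$, and $\tilde t-t=\kappa_i(\tilde t)=O(\varepsilon^{3/4})$. Integrate (6.3), with $G=\omega_t$, over $\{y_i\le\tilde t\}$. The region $\{y_i\le t\}$ contributes $EJ_{it}(Y)+\Lambda_{it}(\eta_Q)+O(\varepsilon^{3/2})$. The slab between $t$ and $\tilde t$ contributes $\tilde t-t+O(\varepsilon^{3/2})$, by the normalization of $\omega_t$. All bounds are uniform in $t\in I$. □

**Proposition 6.4.** *Under C4 and C5, property [L4] holds.*

**Proof.** Elements of $\mathcal V$ have mean zero and are orthogonal to $T$. It suffices to prove that every mean-zero $u\in L^2(p)$ orthogonal to $\mathcal V$ belongs to $T$.

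The formula $\ell(D^*G)=\langle G,u\rangle$ defines a linear form on the range of $D^*$. Extend it linearly to all test functionals. By Lemma A.6, $u=D(k,b,\Delta)$ in the sense of distributions, with $k_i\in L^2_{\rm loc}$. Put

$$u_0=u-D(0,0,\Delta)=D(k,b,0)\in L^2(p).$$

We must control the growth of $k$ and $b$. Lemma A.7 classifies each half-line of each $y_i$-axis as exponential or Gaussian, and defines a weight $w_i\ge1$. We write the arguments for positive half-lines. Negative ones are treated symmetrically.

*A first bound for $k_i$.* Choose $l,v,\beta$ as in Lemma A.7(b), and put $U_a(t)=\int\omega_a(z)u_0(tv+z)\,dz$, with $\omega_a$ from Lemma A.3. The Cauchy–Schwarz inequality gives $\int_0^\infty U_a^2p_i^\beta<\infty$. By (A.1), $k_i$ is a polynomial plus $U_\nu$ plus iterated integrals from zero of $U_0,\dots,U_{\nu-1}$.

By Lemma A.7(a), $p_i(t)\le Ce^{-c(t-t')}p_i(t')$ for $t\ge t'\ge0$. Young's inequality then shows that integration from zero is bounded on $L^2([0,\infty),p_i^\beta)$. Hence

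$$\int_0^\infty k_i^2p_i^\beta<\infty.$$

On exponential half-lines $\beta=1$, so $k_i\in L^2(p_i)$ there. On Gaussian half-lines $\beta<2$, and Hölder's inequality gives $k_i\in L^q(p_i)$ for $q<2/\beta$. Thus all $k_i$ belong to $L^q(p_i)$ for some $q\in(1,2]$.

*Two identities.* Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $E\chi(S_j)=0$. Test the equation $u_0=D(k,b,0)$ against $\chi(s_j)$ times smooth cutoffs in the other source coordinates. The terms containing $b_{j'}$, $j'\ne j$, vanish by independence. Letting the cutoffs tend to one gives

$$\int b_j\chi r_j=E[u_0\chi(S_j)]+\sum_iW_{ji}E[k_i(Y_i)\chi'(S_j)].$$

For each $i$ choose $j'\ne j$ with $A_{ij'}\ne0$. The derivative $\partial_{s_j}-(A_{ij}/A_{ij'})\partial_{s_{j'}}$ annihilates $y_i$. Integration by parts along it gives

$$E[k_i(Y_i)\chi'(S_j)]=E\big[k_i(Y_i)\chi(S_j)\{\phi_j(S_j)-(A_{ij}/A_{ij'})\phi_{j'}(S_{j'})\}\big].$$

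The expectations exist because $q>1$ and $\Phi(S)$ has all moments. It follows that $b_j$ is an integrable function satisfying

$$|b_j(S_j)|\le C+C\,E\Big[|u_0|+|\Phi(S)|\sum_i|k_i(Y_i)|\;\Big|\;S_j\Big].\tag{6.4}$$

Next test against a function of $y_i$ times cutoffs in the other $y$ coordinates. In the limit,

$$(p_ik_i)'=p_iF_i,\qquad F_i(Y_i)=E\Big[u_0-\sum_jb_j(S_j)\;\Big|\;Y_i\Big].\tag{6.5}$$

Both $p_ik_i$ and its derivative are integrable, so $p_i(t)k_i(t)=-\int_t^\infty F_ip_i$. Lemma A.7(a) gives $w_i(t)\int_t^\infty p_i\le Cp_i(t)$ for $t\ge0$. Hence

$$w_i(t)|k_i(t)|\le C\,E[|F_i(Y_i)|\mid Y_i>t].$$

Apply Hardy's inequality in the variable $\int_t^\infty p_i$. For any $q'>1$, on each half-line,

$$F_i\in L^{q'}(p_i)\quad\Longrightarrow\quad w_ik_i\in L^{q'}(p_i).\tag{6.6}$$

*Improving the exponent.* Suppose all $k_i\in L^q(p_i)$, where $1<q\le2$. By (6.4), $b_j\in L^{q_1}(r_j)$ for every $q_1\in(1,q)$. Interpolate between Lemma A.7(c) and the $L^1$ contraction property of conditional expectation. The Riesz–Thorin theorem gives $F_i\in L^{q_2}(p_i)$ on every Gaussian half-line, where

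$$1-1/q_2=\min\{1/2,\ (\alpha-1)(1-1/q_1)\}$$

and $\alpha>2$ is fixed. By (6.6), $w_ik_i\in L^{q_2}(p_i)$ there. On exponential half-lines we already have $w_ik_i\in L^2(p_i)$.

With $q_1$ close to $q$, each repetition multiplies $1-1/q$ by at least $\alpha/2>1$, until it reaches $1/2$. After finitely many repetitions, $w_ik_i\in L^2(p_i)$ for all $i$. Lemma A.7(a) and (6.4) then give $b_j\in L^2(r_j)$. Finally (6.5) gives $k_i'=F_i-k_ip_i'/p_i\in L^2(p_i)$.

*Approximation.* By (2.2), $u=D(k^\circ,b^\circ,\Delta^\circ)$, where $b_j^\circ-b_j$ is a linear combination of $1$, $\phi_j(s)$ and $s\phi_j(s)$. These changes preserve the integrability just proved. By Lemma A.7(a),

$$\|D(k,0,0)\|\le C\sum_i\big(\|k_i'\|_{L^2(p_i)}+\|w_ik_i\|_{L^2(p_i)}\big).$$

Cutting off and mollifying approximates $k_i^\circ$ in the norm on the right by $C_c^\infty$ functions. Their values at $0$ and $1$ tend to zero and can be removed with two fixed bump functions. Thus $D(k^\circ,0,\Delta^\circ)\in T$. The remainder $\sum_jb_j^\circ(s_j)$ has mean zero and square integrable terms, so it also belongs to $T$. □

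## 7. Conclusion

For three or more densely mixed smooth sources satisfying C1 and C2, unknown monotone sensor distortions do not reduce the parametric rate of blind separation. Under the tail conditions C4 and C5, the information bound is attained by an estimate that uses only ranks. We leave open the cases of two sources, sparse unmixing matrices and nonsmooth densities, as well as exact efficiency under polynomial tails and the construction of a fast efficient algorithm.

## APPENDIX

### A.1. Source classes and identifiability

**Lemma A.1.** *Every sequence in $\mathcal R_M$ has a subsequence converging to a member of $\mathcal R_M$ in $L^1$, with convergence of the logarithms in $C^{K+1}$ on compact sets. Uniformly over $\mathcal P_M$, the laws of $\tilde Y_i$ are tight, and their densities are bounded in $C^{K+1}$ and bounded below on compact sets.*

**Proof.** By R1, $r(s+t)\ge r(s)\exp\{-\phi(s)t-Mt^2/2\}$. Integration in $t$ gives

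$$r(s)\le(M/2\pi)^{1/2}\exp\{-\phi(s)^2/2M\}.$$

Together with R1, this bounds $r,\dots,r^{(K+1)}$ uniformly. By R2, $r\ge c$ at some point of a fixed compact interval, and the display bounds $\phi$ at that point. Thus $\log r$ and its first $K+1$ derivatives are uniformly bounded and Lipschitz on compact sets. The Arzelà–Ascoli theorem and tightness give a convergent subsequence. The constants in R3 are bounded, so R1–R3 pass to the limit.

Each row of $\tilde W^{-1}$ is bounded and has an entry of modulus at least $1/(mM)$. Differentiating the corresponding factor of the convolution bounds the derivatives of the density of $\tilde Y_i$. The lower bound follows from that for the joint density, and tightness follows from R2. □

Earlier identifiability results appear in [1, 22, 23]. The next lemma gives a short proof for our class.

**Lemma A.2.** *Let $p,\tilde p$ be the densities of the linear mixtures of two members of $\mathcal P$. Suppose $p=(\tilde p\circ h)\prod_ih_i'$, where the $h_i$ are increasing $C^2$ diffeomorphisms of $\mathbb R$. Then each $h_i$ is affine.*

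**Proof.** Fix $i'\ne i$. Apply $-\partial_i\log$ to the identity at the point with $y_i=t$, $y_{i'}=z$ and other coordinates zero. Let $z\to+\infty$. Neither matrix has a zero entry, so every source argument tends to $\pm\infty$. By R3, for each fixed $t$,

$$\alpha t+\beta z+\gamma=h_i'(t)\{\tilde\alpha h_i(t)+\tilde\beta h_{i'}(z)+\tilde\gamma\}-h_i''(t)/h_i'(t)+o(1).$$

The six constants do not depend on $t$. Integrability forces $a^\pm\ge0$ in R3, so $\alpha,\tilde\alpha\ge0$.

If $\tilde\beta\ne0$, divide by $h_{i'}(z)$ and let $z\to\infty$. This shows that $h_i'(t)$ does not depend on $t$. If $\tilde\beta=0$, then $\beta=0$, and integration gives

$$e^{-\alpha t^2/2-\gamma t}=c\,e^{-\tilde\alpha h_i(t)^2/2-\tilde\gamma h_i(t)}h_i'(t).$$

The two measures related by this change of variables have finite mass on the same half-lines. They are therefore both Gaussian, both exponential with the same orientation, or both multiples of Lebesgue measure. In the first two cases, equating the masses of half-lines shows that $h_i$ is affine. In the third, $h_i'$ is constant. □

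### A.2. The linearized equation

If $r_l$ is not Gaussian, then $\phi_l,\phi_l',\phi_l'',\dots$ are linearly independent. Otherwise $\phi_l$ is an exponential polynomial. Its derivative is bounded, so $\phi_l$ is a linear function plus a trigonometric polynomial. By R3 the trigonometric polynomial has a limit at infinity and is constant, which makes $r_l$ Gaussian.

**Lemma A.3.** *Fix $i$, a non-Gaussian source $l$, and a vector $v$ with $v_i=1$ and $W_lv=0$. Let $\Pi=\{z:z_i=0\}$. There are an integer $\nu\in[3,N]$, a constant-coefficient differential operator $L$ of order $N$, and functions $\omega,\omega_0,\dots,\omega_\nu\in C_c^\infty(\Pi)$ such that*

$$k_i^{(\nu)}(t)=\int_\Pi\omega(z)(LD\eta)(tv+z)\,dz=\sum_{a=0}^\nu\frac{d^a}{dt^a}\int_\Pi\omega_a(z)D\eta(tv+z)\,dz.\tag{A.1}$$

*This holds for smooth $\eta$, and in the sense of distributions when $k,b$ are distributions.*

**Proof.** The $m^2$ planes of linear forms $\operatorname{span}\{y_{i'},s_j\}$ are distinct. If two with different sensor indices coincided, a source would be a combination of two sensors. This is impossible because $m\ge3$ and $W$ has no zero entry. If two with the same sensor index coincided, that sensor would be a combination of two sources, contrary to C1.

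For each $(i',j)\ne(i,l)$ we can therefore choose a directional derivative that annihilates $y_{i'}$ and $s_j$, but not both $y_i$ and $s_l$. Let $L$ be their product, with the factor of one pair $(i',l)$ used twice. It has order $N$. It annihilates every term of (2.2) except possibly

$$-\phi_l(s_l)\{W_{li}k_i(y_i)+\Delta_{li}y_i\}.$$

On functions of $(y_i,s_l)$, each factor acts as a nonzero combination of the two partial derivatives. At least $m$ factors are multiples of the first partial derivative, so the term containing $\Delta_{li}$ also disappears. Let $\nu\ge m$ be the number of factors that do not annihilate $y_i$. Then

$$LD\eta=\sum_{a=0}^\nu c_ak_i^{(a)}(y_i)\phi_l^{(N-a)}(s_l),\qquad c_\nu\ne0.$$

At $tv+z$ we have $y_i=t$ and $s_l=W_lz$. The form $W_lz$ is nonzero on $\Pi$. By linear independence we can choose $\omega$ with

$$\int_\Pi\omega(z)\phi_l^{(N-a)}(W_lz)\,dz=c_\nu^{-1}1\{a=\nu\},\qquad0\le a\le\nu.$$

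This proves the first equality. Each factor of $L$ is a multiple of $d/dt$ plus a derivative along $\Pi$, and exactly $\nu$ of these multiples are nonzero. Integrating the derivatives along $\Pi$ by parts gives the second equality. The extension to distributions follows by mollifying $k$ and $b$. □

**Lemma A.4.** *If $\eta\in\ker D$, then $k^\circ=0$ and $\Delta^\circ=0$.*

**Proof.** By (A.1), every $k_i$ is a polynomial, and hence so is $\xi$. Let $l$ be a non-Gaussian source and $j\ne l$. Put $\zeta=\partial\xi_l/\partial s_j$. This is a real polynomial of the form $\sum_i\zeta_i(y_i)$. Apply $\partial/\partial s_j$ and a high power of $\partial/\partial s_l$ to $D\eta=0$. We find that $\phi_l(s_l)\zeta$ is a polynomial in $s_l$ for all fixed values of the other source coordinates.

Suppose $\zeta\ne0$. Then $\phi_l$ is rational. It is smooth on $\mathbb R$ and is not a polynomial, so it has a nonreal pole $z_0$. Hence $\zeta$ vanishes on the complex hyperplane $s_l=z_0$. Differentiating along this hyperplane gives

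$$\zeta_i'(y_i)/W_{li}=\zeta_{i'}'(y_{i'})/W_{li'}\qquad(i\ne i')$$

on it. Since $m\ge3$, any two coordinates $y_i,y_{i'}$ vary freely there. Both sides are therefore constant, and $\zeta=c_1s_l+c_2$ with real $c_1,c_2$. Vanishing at $z_0$ forces $c_1=c_2=0$, a contradiction.

Thus $\xi_l$ depends only on $s_l$. It is also additive in $y$, so applying $\partial_1\partial_2$ shows that it is affine. Since all $W_{li}\ne0$, every $k_i$ is affine. If a source $j$ is Gaussian, the equation now says that $\phi_j(s_j)\xi_j$ is additive in $s$. As $\xi_j$ is affine, it too depends only on $s_j$. Consequently $\Delta+W\operatorname{diag}(k')=BW$ for a diagonal matrix $B$, which gives $\Delta^\circ=0$. □

**Lemma A.5.** *Fix a non-Gaussian source $l$, and let $\Omega=\{y:|W_{li}y_i|\le R\text{ for all }i\}$. For every sufficiently large $R$ there is a constant $C$ with the following property. If $k_i\in C^{N+1}$, $b_j\in C^N$, and the first column of $\Delta$ is zero, then*

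$$|\Delta|+\sum_i\|k_i\|_{C^2}+\sum_j\|b_j'\|_\infty\le C\Big(\|D\eta\|_{C^N(\Omega)}+\sum_i(|k_i(0)|+|k_i(1)|)\Big).$$

*The norms on the left are taken over the corresponding projections of $\Omega$.*

**Proof.** Put $e=\|D\eta\|_{C^N(\Omega)}$. In Lemma A.3 take $v_{i'}=-W_{li}/((m-1)W_{li'})$ for $i'\ne i$. If $|W_{li}t|\le R$, then $|W_{li'}tv_{i'}|\le R/2$. For large $R$, the points $tv+z$ in (A.1) therefore lie in $\Omega$. Hence $|k_i^{(\nu)}|\le Ce$ on the whole projection of $\Omega$. By Taylor's formula,

$$k=k^{\rm pol}+k^{\rm rem},\qquad\deg k_i^{\rm pol}<N,\qquad\|k_i^{\rm rem}\|_{C^3}\le Ce.$$

The mixed derivatives $\partial_{s_j}\partial_{s_{j'}}$, $j\ne j'$, annihilate the terms containing $b$. Those of $D(k^{\rm pol},0,\Delta)$ are thus bounded by $Ce$ on $\Omega$.

The supremum over $\Omega$ of these mixed derivatives is a seminorm on the finite-dimensional space of pairs $(k^{\rm pol},\Delta)$. Its null space decreases with $R$ and is eventually constant. For a pair in the limiting null space, $D(k^{\rm pol},0,\Delta)$ is additive in $s$ on $\mathbb R^m$. By Lemma A.4, its normalized version is zero. For large $R$, the seminorm therefore dominates the size of the normalized pair, up to a constant.

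Adding back $k^{\rm rem}$ gives $|\Delta^\circ|+\sum_i\|k_i^\circ\|_{C^2}\le Ce$. The differences $k-k^\circ$ and $\Delta-\Delta^\circ$ are controlled by the values $k_i(0),k_i(1)$. Finally, $b_j'=\partial_{s_j}\{D\eta-D(k,0,\Delta)\}$. □

**Lemma A.6.** *Let $u\in L^2(p)$. Let $\ell$ be a linear form on the test functionals, not assumed continuous, such that $\ell(D^*G)=\langle G,u\rangle$ for all $G\in C_c^\infty(\mathbb R^m)$. Then $\ell$ is evaluation at some $\eta=(k,b,\Delta)$, where $k_i\in L^2_{\rm loc}$, the $b_j$ are distributions, and $D\eta=u$. If $u=0$, then $\eta$ is smooth.*

**Proof.** On the functionals $\operatorname{tr}(\Xi\,\cdot)$, the form $\ell$ is evaluation at a matrix $\Delta$.

For $\chi\in C_c^\infty(\mathbb R)$, define $G$ by $(Gp)(tv+z)=\sum_a(-1)^a\chi^{(a)}(t)\omega_a(z)$. By (A.1), $D^*G$ has weight $(-1)^\nu\chi^{(\nu)}$ on $k_i$ and no other nonzero weight. Its value under $\ell$ is

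$$\sum_a(-1)^a\int\chi^{(a)}U_a,\qquad U_a(t)=\int_\Pi\omega_a(z)u(tv+z)\,dz\in L^2_{\rm loc}.$$

A function in $C_c^\infty$ is a $\nu$th derivative of another exactly when its moments of orders below $\nu$ vanish. Hence, on the weights $\chi_i$, the form $\ell$ is represented by $k_i=\sum_a\mathcal I^{\nu-a}U_a$ plus a polynomial. Here $\mathcal I$ denotes integration from zero.

Next fix $\rho\in C_c^\infty(\mathbb R)$ with integral one. For $\beta\in C_c^\infty(\mathbb R)$ with integral zero, put

$$G=\beta(s_j)\prod_{j'\ne j}\rho(s_{j'})\Big/\prod_{j'}r_{j'}(s_{j'}).$$

Then $D^*G$ has weight $\beta$ on $b_j$ and weight zero on the other $b_{j'}$. The action of $\ell$ on its remaining weights is already known. Therefore, on such $\beta$, the form $\ell$ is represented by the distribution

$$b_j=\int\{u-D(k,0,\Delta)\}\prod_{j'\ne j}\rho(s_{j'})\,ds_{j'}.$$

Adding a constant extends this representation to all $\beta$. Thus $\ell$ is evaluation at $\eta$, and the hypothesis says that $D\eta=u$. If $u=0$, the $k_i$ are polynomials and the $b_j$ are smooth. □

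### A.3. Tails of the linear mixtures

Assume C4 and C5. Call the half-line $\pm y_i\ge0$ *exponential* if $\min_j\lambda_{ij}^\pm<\infty$, and *Gaussian* otherwise. Put $w_i(t)=1$ on exponential half-lines and $w_i(t)=1+|t|$ on Gaussian ones.

**Lemma A.7.** *The following hold on the positive half-line, and symmetrically on the negative one.*

*(a) For large $t$, $cw_i(t)\le-p_i'(t)/p_i(t)\le Cw_i(t)$. For all $t\ge0$, $E[|\Phi(S)|^2\mid Y_i=t]\le Cw_i(t)^2$.*

*(b) There are a non-Gaussian source $l$, a vector $v$ with $v_i=1$ and $W_lv=0$, and $\beta\in[1,2)$ such that $p(tv+z)\ge c\,p_i(t)^\beta$ for $t\ge0$ and $z$ in any given compact set. In the exponential case $\beta=1$.*

*(c) In the Gaussian case, for all $\alpha>2$ sufficiently close to $2$ and all $j$, the operator $b\mapsto E[b(S_j)\mid Y_i]1\{Y_i\ge0\}$ is bounded from $L^{\alpha/(\alpha-1)}(r_j)$ to $L^\alpha(p_i)$.*

**Proof.** Write $Y_i=\sum_jZ_j$ with $Z_j=A_{ij}S_j$. When $A_{ij}\ne0$, let $\rho_j$ and $\psi_j$ be the density and score of $Z_j$. By R3 and C4, as $z\to+\infty$, either $\psi_j(z)\to\lambda_{ij}^+\in(0,\infty)$, or $\psi_j(z)=z/\tau_j+O(1)$ for some $\tau_j>0$. Also $\psi_j(z)<0$ for all sufficiently negative $z$.

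*Exponential case.* Let $j_0$ attain the smallest rate $\lambda$, and put $Z'=Y_i-Z_{j_0}$. By C5, $Ee^{(\lambda+2\epsilon)Z'_+}<\infty$ for some $\epsilon>0$. Integrating the score shows that, for $t\ge0$ and all $z$,

$$\frac{\rho_{j_0}(t-z)}{\rho_{j_0}(t)}\le Ce^{(\lambda+\epsilon)z_+}.$$

The ratio tends to $e^{\lambda z}$ as $t\to\infty$. Moreover, $|\psi_{j_0}(t-z)|\le C(1+|z|)$ for $t\ge0$. Apply dominated convergence to $p_i(t)=E\rho_{j_0}(t-Z')$ and to its derivative. This gives

$$p_i(t)/\rho_{j_0}(t)\to Ee^{\lambda Z'},\qquad-p_i'(t)/p_i(t)\to\lambda.$$

Given $Y_i=t\ge0$, the law of $(S_j)_{j\ne j_0}$ has density at most $Ce^{(\lambda+\epsilon)Z'_+}$ relative to its unconditional law. Its moments are therefore bounded in $t$. Together with the bound on $\psi_{j_0}$, this proves (a).

For (b), let $v$ be column $j_0$ of $A$ divided by $A_{ij_0}$, and let $l\ne j_0$ be non-Gaussian. Along $tv+z$, all source coordinates other than $s_{j_0}$ stay bounded. Since $\psi_{j_0}$ is bounded on the right, $p(tv+z)\ge c\rho_{j_0}(t)\ge cp_i(t)$.

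*Gaussian case.* Put $\tau_j=0$ when $A_{ij}=0$, and let $\tau=\sum_j\tau_j$. Sources with $A_{ij}=0$ are independent of $Y_i$, so they cause no difficulty in (a) or (c).

Say that a bounded, integrable, nonnegative function has *type* $\tau'$ if it is at most $\exp\{-(1+o(1))z^2/2\tau'\}$ as $z\to+\infty$. Types add under convolution. To see this, optimize over $\lambda>0$ in

$$(F_1*F_2)(t)\le e^{-\lambda t}\,\sup_z\{e^{\lambda z}F_1(z)\}\int e^{\lambda z}F_2(z)\,dz.$$

Thus $p_i$ has type $\tau$, and the density $\pi_j$ of $Y_i-Z_j$ has type $\tau-\tau_j$. Restricting the convolution for $p_i(t)$ to a unit neighborhood of the point $z_j=t\tau_j/\tau$ gives a matching lower bound. Hence

$$\log p_i(t)=-(1+o(1))t^2/2\tau.\tag{A.2}$$

For $A_{ij}\ne0$ and $t\ge0$, it follows that

$$E[(Z_j)_-^2\mid Y_i=t]\le EZ_j^2\,\sup_{z\ge t}\pi_j(z)/p_i(t)\le C.$$

Since the $Z_j$ sum to $t$, this gives $E[Z_j^2\mid Y_i=t]\le C(1+t)^2$, and hence the second part of (a). For each such $j$ we also have

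$$-p_i'(t)/p_i(t)=E[\psi_j(Z_j)\mid Y_i=t],\qquad\tau_j\psi_j(z)=z+O(1+z_-).$$

Multiplying the first identity by $\tau_j$ and summing gives $-p_i'(t)/p_i(t)=t/\tau+O(1)$. This proves (a).

At least three of the $\tau_j$ are positive, and at least two of these belong to non-Gaussian sources. Hence some non-Gaussian source $l$ has $\tau_l<\tau/2$. Define $v$ by $A_{ij}W_jv=\tau_j/(\tau-\tau_l)$ when $j\ne l$ and $A_{ij}\ne0$, and by $W_jv=0$ otherwise. Then $v_i=1$ and, uniformly for bounded $z$,

$$\log p(tv+z)=-(1+o(1))\frac{t^2}{2(\tau-\tau_l)}.$$

By (A.2), part (b) holds for any $\beta$ strictly between $\tau/(\tau-\tau_l)$ and $2$.

Finally, the kernel in (c), relative to the product of the marginal laws, is $\pi_j(t-z)/p_i(t)$, with $z=A_{ij}s$. The integral of its $\alpha$th power is

$$\int_0^\infty p_i(t)^{1-\alpha}(\pi_j^\alpha*\rho_j)(t)\,dt.$$

The convolution has type $\tau_j+(\tau-\tau_j)/\alpha$. By (A.2), the integral is finite when

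$$\{\tau_j+(\tau-\tau_j)/\alpha\}^{-1}>(\alpha-1)/\tau.$$

This holds at $\alpha=2$, because $\tau_j<\tau$, and therefore for slightly larger $\alpha$. Hölder's inequality gives (c). □
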